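# Directions of differentiability of cone-convex set-valued maps in a Hausdorff-type distance and the best constant in a slope inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine where Ha's directional derivative exists for a $K$-convex map $F$ on $\mathbb R^p$ with nonempty compact values in a separable Banach space ordered by a pointed closed convex cone $K$. It exists in no direction at $x$ unless $F(x)$ is a singleton. At singleton values, the possible sets of directions in which it exists are exactly the whole space if $\dim K\le1$, the $F_\sigma$ cones if $\dim K=2$, and the coanalytic cones if $\dim K\ge3$. In particular, this set can be non-Borel for a map from $\mathbb R^2$ to $\mathbb R^3$ with the Pareto order. We also classify the sets of directions in which the difference quotients have a limit that need not be $K$-compact. Finally, for solid cones in finite dimensions, we extend Ha's slope inequality to arbitrary compact values by means of the residual derivative and find its best constant for each cone.

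**Key Words:** Set-valued map, directional derivative, cone convexity, cone compactness, coanalytic set, slope

**Mathematics subject classifications (MSC 2020):** 49J53, 90C29, 52A07, 03E15

## 1 Introduction

In the set approach to set optimization, the values of an objective map $F:X\rightrightarrows Y$ are compared as whole sets by means of an ordering cone $K\subset Y$. First-order conditions then require a derivative that describes how the whole value moves. A basic test for such a derivative is the convex case, since a finite convex function has a directional derivative at every point and in every direction.

Several derivatives are available. Kuroiwa [13] uses an embedding. Hamel and Schrage [9], Crespi and Schrage [2] and Pilecka [15] use residuation, while Jahn [10] and Dempe and Pilecka [4] use variants of the Demyanov difference. Ha [8] introduces a Hausdorff-type distance $d_K$ and requires the algebraic difference quotients to converge in $d_K$ to a $K$-compact set. For $K$-convex maps she shows that the quotients are monotone. Her subsequent results on convex and $K$-convex maps [8, Props. 4.4(ii), 4.6, 5.2] all assume that the derivative exists. One of them is a slope inequality with a constant $\xi$ depending on $K$.

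Some obstructions to existence are suggested by results on a single convex set. Dörfler and Löhne [5] show that, in finite dimensions, a convex set bounded by its recession cone can be approximated by sums of a compact set and that cone when the cone is polyhedral, but not in general. This is closely related to the theorem of Gale, Klee and Rockafellar [7]. Jonard-Pérez and Sánchez-Pérez [11] show that cone-compact convex sets in the plane have a particularly simple structure. We know of no earlier description of the directions in which Ha's derivative of a $K$-convex map exists.

In this paper we give such a description for every pointed closed convex cone in a separable Banach space and for compact-valued $K$-convex maps on $X=\mathbb R^p$. Let $E$ be the set of directions in which the derivative exists at $x$. Let $H\supseteq E$ be the set of directions in which the quotients converge to some $K$-bounded set. Both sets are empty unless $F(x)$ is a singleton. At singleton values, the pairs $E\subseteq H$ that occur are exactly the following (Theorem 4.1).

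| Ordering cone | $E$ | $H$ |
|---|---|---|
| $\dim K\le1$ | $X$ | $X$ |
| $\dim K=2$ | any $F_\sigma$ cone | $X$ |
| $\dim K\ge3$, with property (P) | any coanalytic cone | $X$ |
| $\dim K\ge3$, without property (P) | any coanalytic cone | any closed cone |

Property (P) is defined in Section 2. When $K-K$ is closed, it means that $K$ is finitely generated. Thus, once $\dim K\ge2$, existence of the derivative does not follow from convexity, nor from its existence in all other directions. The examples can be chosen locally Hölder with any exponent below $1$. In finite dimensions, exponent $1$ forces $E=X$.

We then ask what remains of the slope inequality without the existence assumption. For solid cones in finite dimensions it holds for the residual derivative, with a best constant $\kappa(K)\in[\xi,1]$ (Theorem 5.1).

Section 2 collects the tools. Section 3 proves the restrictions on $E$ and $H$, and Section 4 constructs the examples. Section 5 treats the slope inequality.

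## 2 Notations and auxiliary results

Let $X=\mathbb R^p$, with Euclidean norm $|\cdot|$ and unit sphere $S$. A *cone in $X$* is a set that contains $0$ and is stable under multiplication by positive scalars; it need not be convex. Let $Y$ be a separable Banach space with closed unit ball $\mathbb B$, and let $K\subset Y$ be a pointed closed convex cone. We write $y\le y'$ if $y'-y\in K$, and $A\preceq_lB$ if $B\subseteq A+K$. By $\dim K$ we mean the dimension of $K-K$, which may be infinite.

The positive dual cone is $K^*$. The set $Q:=\{y^*\in K^*\mid\|y^*\|\le1\}$ carries the weak\* topology, in which it is compact and metrizable.

**Definition 2.1** ([14]). A nonempty set $A\subset Y$ is *$K$-bounded* if $A\subseteq R\mathbb B+K$ for some $R$. It is *$K$-compact* if every cover of $A$ by sets $O+K$, with $O$ open, has a finite subcover.

The following criterion is known, see [6].

**Lemma 2.1.** *A nonempty set $A$ is $K$-compact if and only if every sequence in $A$ has a subsequence $(z_n)$ with $\operatorname{dist}(z_n-z,K)\to0$ for some $z\in A$. In this case $A$ is $K$-bounded, $A+K$ is closed and $K$-compact, and every $y^*\in K^*$ attains its infimum on $A$.*

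*Proof.* The sets $O+K$ form a second countable topology, in which $z_n\to z$ means $\operatorname{dist}(z_n-z,K)\to0$. In such a topology compactness and sequential compactness agree. The other assertions follow at once from the criterion. □

Let $\Delta_{-K}(y):=\operatorname{dist}(y,-K)-\operatorname{dist}(y,Y\setminus(-K))$. For $K$-bounded sets, Ha [8] defines
$$h(A,B):=\sup_{b\in B}\inf_{a\in A}\Delta_{-K}(a-b),\qquad d_K(A,B):=\max\{h(A,B),h(B,A)\}.$$
The function $h$ is finite and satisfies the triangle inequality [8, Lemmas 3.1, 3.5], so $0\le h(A,A)\le2d_K(A,B)$. Moreover, $\max\{h(A,B),0\}=\sup_{b\in B}\operatorname{dist}(b,A+K)$. Hence $d_K(A,B)$ is the Hausdorff distance between $A+K$ and $B+K$.

Put $\sigma_A(y^*):=\inf_{a\in A}\langle y^*,a\rangle$. If $A+K$ and $B+K$ are convex, separation gives Hörmander's formula
$$d_K(A,B)=\sup_{y^*\in Q}|\sigma_A(y^*)-\sigma_B(y^*)|.\tag{1}$$

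**Definition 2.2.** The cone $K$ has *property (P)* if, whenever $y_n^*\to y^*$ weak\* in $K^*$ and $0<\theta<1$, we have $y_n^*-\theta y^*\in K^*$ for all large $n$.

In finite dimensions the next lemma is a form of the characterization of polyhedrality in [7].

**Lemma 2.2.** *A finitely generated cone has (P). The converse holds if $K-K$ is closed, in particular if $\dim K<\infty$ or $\operatorname{int}K\ne\emptyset$.*

*Proof.* The first assertion is checked on each generator. For the converse we may assume $Y=K-K$, by the Hahn–Banach theorem and the sequential compactness of $Q$. Then $K^*$ is pointed, and we order $Y^*$ by it.

We claim that $Q$ has an upper bound $f\in K^*$. Otherwise, choose $z_n^*\in Q$ inductively so that $2^{-n-1}z_{n+1}^*\not\le y_n^*:=\sum_{i\le n}2^{-i}z_i^*$. Let $y^*=\lim y_n^*$. By (P), $2y_n^*\ge y^*\ge y_n^*+2^{-n-1}z^*_{n+1}$ for large $n$, a contradiction.

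The order interval $[-f,f]$ is therefore the unit ball of a norm on $K^*-K^*$. It is pointwise bounded on $Y$ and weak\* closed, hence weak\* sequentially compact. If $z_n^*\to z^*$ weak\* in this interval, (P) applied to $2f\pm(z_n^*-z^*)$ gives $\pm(z_n^*-z^*)\le2(1-\theta)f$ for large $n$. So the unit ball is compact in its own norm, and $K^*-K^*$ is finite-dimensional. Since it separates the points of $Y$, we get $\dim Y<\infty$.

If $K^*$ had infinitely many extreme rays, there would be distinct unit extreme vectors $y_n^*\to y^*$. Then $y_n^*\ge y^*/2$ would force $y_n^*=y^*$ for all large $n$. Hence $K^*$ is finitely generated, and so is $K$. □

**Example 2.1.** Closedness of $K-K$ is needed. The cone $K=\{(r,x)\in\mathbb R\times\ell^2\mid\sum n|x_n|\le r\}$ is the closed convex cone generated by the vectors $(1,\pm e_n/n)$, which converge to $(1,0)$. A nonzero $y^*\in K^*$ is positive at $(1,0)$, so its nonzero values on these generators are bounded away from $0$. A weak\* convergent sequence converges uniformly on the generators. Thus $K$ has (P).

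A subset of a Polish space is *analytic* if it is a continuous image of a Borel subset of a Polish space, and *coanalytic* if its complement is analytic. We use three classical facts [12, Sections 14, 15].

- Every uncountable Polish space contains a non-Borel analytic set.
- Every analytic subset of $S$ is the projection of a $G_\delta$ subset of $S\times\{0,1\}^{\mathbb N}$.
- An injective continuous image of a Polish space in a Polish space is Borel (Lusin–Souslin).

## 3 Difference quotients of a cone-convex map

From now on $F:X\rightrightarrows Y$ has **nonempty compact values** and is **$K$-convex**, that is,
$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(\lambda x_1+(1-\lambda)x_2)+K\qquad(0\le\lambda\le1).$$

**Definition 3.1.** Let $A_t(d):=(F(x+td)-F(x))/t$, where the difference is algebraic. We denote by $H(F,x)$ the set of $d\in X$ for which $A_t(d)$ converges in $d_K$, as $t\downarrow0$, to a $K$-bounded set. We denote by $E(F,x)$ the set of $d$ for which the limit can be chosen $K$-compact.

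By [8, Def. 4.1], the derivative $DF(x,d)$ exists exactly when $d\in E(F,x)$. It is then the set of minimal points of a $K$-compact limit.

**Lemma 3.1.** *If $H(F,x)\neq\emptyset$, then $F(x)$ is a singleton.*

*Proof.* Let $d\in H(F,x)$, $u,u'\in F(x)$ and $v\in F(x+d)$. For $0<t\le1$, $K$-convexity gives $v-u+(u-u')/t\in A_t(d)+K$. For small $t$ these sets lie in a fixed set $R\mathbb B+K$. Multiplying by $t$ and letting $t\downarrow0$, we get $u-u'\in K$. By symmetry and pointedness, $u=u'$. □

After a translation we may therefore assume that $x=0$ and $F(0)=\{0\}$. The sets $U_t(d):=F(td)/t+K$ are closed and convex, and they increase as $t\downarrow0$ (cf. [8, Prop. 4.4]). Put
$$U(d):=\operatorname{cl}\bigcup_{t>0}U_t(d).$$

**Lemma 3.2.** *Let $F(0)=\{0\}$.*

*(i) Each $U(d)$ lies in a translate of $K$, and there is $L$ such that*
$$U(d)\subseteq U(d')+L|d-d'|\mathbb B\qquad\text{for all }d,d'\in X.\tag{2}$$

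*(ii) $d\in H(F,0)$ if and only if $\sigma_{U(d)}$ is continuous on $Q$. In this case $d_K(A_t(d),U(d))\to0$.*

*(iii) $d\in E(F,0)$ if and only if $U(d)$ is $K$-compact.*

*Proof.* (i) We have $U(0)=K$ and $U(\lambda d)=\lambda U(d)$ for $\lambda>0$. Since $U_t(d)+U_t(d')\subseteq U_{t/2}(d+d')$, also $U(d)+U(d')\subseteq U(d+d')$. Thus $U(d)\subseteq K-b$ for any $b\in U(-d)$.

Fix one point in the value of $U$ at each coordinate vector and at its negative. Nonnegative combinations of these points show that $U(d'-d)$ contains a point of norm at most $L|d'-d|$, for a fixed $L$. This gives (2).

(ii) The functions $\sigma_{U_t(d)}$ are continuous on $Q$ because $F(td)$ is compact, and they decrease to $\sigma_{U(d)}$. If the quotients converge, then by (1) these functions converge uniformly, so their limit is continuous. Conversely, if the limit is continuous, Dini's theorem and (1) give $d_K(A_t(d),U(d))\to0$.

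(iii) Suppose that $U(d)$ is $K$-compact. For every $\varepsilon>0$ it is covered by one of the sets $U_t(d)+\varepsilon\operatorname{int}\mathbb B$, so the quotients converge to it. Conversely, let $A$ be a $K$-compact limit. By (ii), $d_K(A,U(d))=0$. By Lemma 2.1, $U(d)=A+K$ and this set is $K$-compact. □

**Proposition 3.1.** *Let $F(0)=\{0\}$. Then $E:=E(F,0)$ and $H:=H(F,0)$ are cones, and the following hold.*

*(i) $H$ is closed. If $K$ has (P), then $H=X$.*

*(ii) If $\dim K\le1$, then $E=X$. If $\dim K=2$, then $E$ is an $F_\sigma$ set.*

*(iii) In all cases $E$ is coanalytic.*

*Proof.* Both sets are cones by Lemma 3.2 and the homogeneity of $U$.

(i) By (2), $\sigma_{U(d)}$ depends continuously on $d$ in the uniform norm, so $H$ is closed. Assume (P), and choose $b$ with $A:=U(d)+b\subseteq K$. If $y_n^*\to y^*$ in $Q$ and $0<\theta<1$, then $\sigma_A(y_n^*)\ge\theta\sigma_A(y^*)$ for large $n$. So $\sigma_A$ is lower semicontinuous. As an infimum of continuous functions it is also upper semicontinuous. Hence $d\in H$.

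(ii) If $\dim K\le1$, then $U(d)$ is a translate of $K$ by Lemma 3.2(i), and so it is $K$-compact.

Let $\dim K=2$. Choose $y_1^*,y_2^*\in K^*$ that give coordinates on $K-K$ in which $K$ is the positive quadrant. Suppose that they attain their infima on $U(d)$ at $z_1$ and $z_2$. The points of $U(d)$ that dominate neither $z_1$ nor $z_2$ lie in a bounded rectangle, so $U(d)$ is the sum of a compact set and $K$ (cf. [11]). Together with Lemma 2.1, this shows that $d\in E$ if and only if both infima are attained.

For fixed $i$ and $N$, consider the set of $d$ for which $y_i^*$ has a minimizer on $U(d)$ of norm at most $N$. It is closed, by (2) and because $U(d)$ is a closed subset of a plane. Hence $E$ is $F_\sigma$.

(iii) Let $(y_i)$ be dense in $Y$. Order the cube $[0,1]^{\mathbb N}$ coordinatewise and define a continuous map $\iota:Y\to[0,1]^{\mathbb N}$ by
$$\iota_i(y):=\min\{1,\operatorname{dist}(y-y_i,K)\}.$$
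If $\iota(z_n)\to\eta$, then
$$\operatorname{dist}(z_n-z,K)\to0\iff\eta\le\iota(z).\tag{3}$$
The direct implication follows from $\iota_i(z_n)\le\iota_i(z)+\operatorname{dist}(z_n-z,K)$. For the converse, take $i$ with $\|y_i-z\|<\varepsilon<1$. Then $\eta_i<\varepsilon$, so $\operatorname{dist}(z_n-z,K)<2\varepsilon$ for large $n$.

Applied to constant sequences, (3) and the pointedness of $K$ show that $\iota$ is injective. By (3) and Lemma 2.1, a set $A$ is $K$-compact if and only if each point of $\operatorname{cl}\iota(A)$ lies below a point of $\iota(A)$. Each point of a compact subset of the cube lies below a maximal point of that subset. Hence $A$ is $K$-compact if and only if all maximal points of $\operatorname{cl}\iota(A)$ belong to $\iota(A)$.

The graph of $U$ is closed by (2). By the Lusin–Souslin theorem,
$$\Gamma_0:=\{(d,\iota(y))\mid y\in U(d)\}$$
is Borel. Again by (2), its closure $\Gamma$ has the sections $\operatorname{cl}\iota(U(d))$.

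Let $\Gamma_1$ consist of the pairs $(d,\eta)\in\Gamma$ such that $\eta$ is not maximal in its section. It is the union, over $i,m\in\mathbb N$, of the sets
$$\{(d,\eta)\in\Gamma\mid\text{there is }(d,\eta')\in\Gamma\text{ with }\eta'\ge\eta,\ \eta_i'\ge\eta_i+1/m\},$$
which are closed because the cube is compact. Thus $X\setminus E$ is the projection of the Borel set $\Gamma\setminus(\Gamma_0\cup\Gamma_1)$. □

## 4 Maps with prescribed directions of differentiability

We now show that Proposition 3.1 lists all the restrictions. The difference between dimensions two and three comes from the number of functionals supporting $K$. A related uncountability theorem for bounded convex sets is proved in [3].

**Lemma 4.1.** *Suppose that $K-K$ is dense in $Y$ and $\dim K\ge2$. There is a compact set $C\subseteq K\setminus\{0\}$ such that some norm-one functional in $K^*$ vanishes at a point of $C$. If $\dim K\ge3$, then $C$ can be chosen so that there are uncountably many such functionals.*

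*Proof.* Suppose first that $\operatorname{int}K\ne\emptyset$, which includes the finite-dimensional case. Take a subspace $Z$ of dimension $\min\{3,\dim K\}$ that meets $\operatorname{int}K$. Let $C$ be the set of unit vectors in $K\cap Z$. Every boundary functional of the dual cone of $K\cap Z$ in $Z^*$ vanishes at a point of $C$, and it extends to an element of $K^*$ by Krein's extension theorem. This boundary consists of two rays if $\dim Z=2$ and of uncountably many rays if $\dim Z=3$.

Now let $\operatorname{int}K=\emptyset$. By separation, for each $k\in K$ there are norm-one $z_n^*\in K^*$ with $\langle z_n^*,k\rangle\to0$. We use the Brøndsted–Rockafellar theorem [1] in the following form: if $k\in K$, $y^*\in K^*$ and $\langle y^*,k\rangle\le\delta^2$, then there are $k'\in K$ and $z^*\in K^*$ with
$$\langle z^*,k'\rangle=0,\qquad\|k'-k\|\le\delta,\qquad\|z^*-y^*\|\le\delta.$$
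It shows that the set
$$M:=\{(k,y^*)\in K\times K^*\mid k\ne0,\ \|y^*\|=1,\ \langle y^*,k\rangle=0\}$$
is nonempty. We give $M$ the norm topology.

Let $(k,y^*)\in M$, and choose $k_0\in K$ with $\langle y^*,k_0\rangle>0$. Take norm-one $z_n^*\in K^*$ with $\langle z_n^*,k+k_0\rangle\to0$. No subsequence converges in norm to $\pm y^*$, so $\operatorname{dist}(z_n^*,\mathbb Ry^*)\ge c>0$ for large $n$. Given $\varepsilon>0$, apply the theorem to $(k,y^*+\varepsilon z_n^*)$ with $n$ large and $\delta=c\varepsilon/2$. The resulting functional is not in $\mathbb Ry^*$. Normalizing it and letting $\varepsilon\downarrow0$, we see that $(k,y^*)$ is a limit of points of $M$ with a different second coordinate.

Consequently, every closed ball of $M$ contains two closed balls, of at most half its radius, whose projections to $Y^*$ are disjoint. Start with a ball small enough to be complete and iterate. This gives a Cantor set in $M$ on which the second coordinate is injective. Take for $C$ its projection to $Y$. □

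The next construction builds on the classical idea that a convex function on a Euclidean ball can have very irregular boundary values. Hölder continuity refers to the ordinary Hausdorff distance.

**Proposition 4.1.** *Let $0<\alpha<1$ and let $E$ be a cone in $X$. Suppose that $\dim K=2$ and $E$ is $F_\sigma$, or that $\dim K\ge3$ and $E$ is coanalytic. There is a $K$-convex, locally $\alpha$-Hölder map $F_1$ with nonempty compact convex values such that*
$$F_1(0)=\{0\},\qquad E(F_1,0)=E,\qquad H(F_1,0)=X.$$

*Proof.* By Lemma 3.2, the two sets of directions do not change when the target space is enlarged. So we may assume that $K-K$ is dense in $Y$.

*Step 1: an ellipsoid in $K$.* Let $(v_i)$ be dense in $K\cap\mathbb B$. Define a compact operator $T:\ell^2\to Y$, a vector $e$ and a set $A$ by
$$Tb:=\sum_i2^{-i}b_iv_i,\qquad e:=2\sum_i2^{-i}v_i,\qquad A:=\{e-Tb\mid\|b\|\le1\}.$$
Then $T^*$ is injective, $e\in K\setminus\{0\}$, and $A$ is a compact convex subset of $e/2+K$.

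A weighted sum of a dense sequence in $Q$ gives a functional $f$ that is positive on $K\setminus\{0\}$. We normalize it by $f(e)=1$. With $C$ from Lemma 4.1, let $K_0\subseteq K$ be the cone generated by the compact set $\overline{\operatorname{co}}(A\cup C)$. It is closed and convex, and the sets $\{y\in K_0\mid f(y)\le R\}$ are compact.

Put
$$\Sigma:=\{T^*y^*\mid y^*\in K^*,\ \|T^*y^*\|=1,\ y^*\text{ vanishes at a point of }C\}.$$
The functionals in $Q$ that vanish at a point of $C$ form a compact set, and $T^*:Q\to\ell^2$ is continuous. Hence $\Sigma$ is $\sigma$-compact. It is nonempty. If $\dim K\ge3$, it is uncountable and so contains a Cantor set.

For $s\in\Sigma$ write $s=T^*y_s^*$, and put
$$c_s:=\sigma_A(y_s^*)=\langle y_s^*,e\rangle-1.$$
The inclusion $A\subseteq e/2+K$ gives $c_s\ge1$.

Under either hypothesis there is a set $G\subseteq S\times\Sigma$ that is $G_\delta$ in the Hilbert space $X\times\ell^2$ and projects onto $S\setminus E$. (For $\dim K=2$, take the product of $S\setminus E$ with one point of $\Sigma$.) Write $G=\bigcap_{m\ge1}O_m$ with $O_m$ open and decreasing, and set
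$$\delta_m(w):=\frac1{2m^2}\min\{1,\operatorname{dist}(w,(X\times\ell^2)\setminus O_m)\}^2.$$
Note that $\delta_m>0$ on $G$.

*Step 2: the limit sets.* Let $V(d)$ be the set of $y\in|d|A+K_0$ such that
$$\langle y_s^*,y\rangle-c_s\langle u,d\rangle\ \ge\ \delta_m(u,s)\,\big(m|d|-f(y)\big)\qquad\text{for all }(u,s)\in G,\ m\ge1.\tag{4}$$
Since $A$ is a compact convex subset of $K_0$, the graph of $V$ is a closed convex cone in $X\times K_0$.

Let $d\in S$, and let $y\in e-Tb+K_0$ with $\|b\|\le1$. The left side of (4) is at least
$$1-\langle s,b\rangle+c_s(1-\langle u,d\rangle)\ \ge\ \tfrac12\|(u,s)-(d,b)\|^2.\tag{5}$$
The right side is at most $m\delta_m(u,s)\le1/(2m)$, and it is nonpositive when $m\le f(y)$. We obtain three facts for $d\in S$.

(a) $e\in V(d)$. This follows by taking $b=0$ in (5).

(b) If $N\in\mathbb N$, $y\in A+e/N+K_0$ and $f(y)\ge N$, then $y\in V(d)$. Only $m>N$ needs checking, and the left side of (4) is at least $1/N$.

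(c) If $d\in E$ and $a=e-Tb\in A$, there is $N$ such that every $y\in a+K_0$ with $f(y)\ge N$ belongs to $V(d)$. Indeed, $(d,b)\notin G$, so we can choose $N$ with $(d,b)\notin O_m$ for $m>N$. For these $m$, the right side of (5) is at least $m^2\delta_m(u,s)$.

*Step 3: properties of $V(d)$ for $d\in S$.* Let $N>\max_Af$ and $V_N:=\{y\in V(d)\mid f(y)\le N+1\}$, a compact set. A point $y\in V(d)$ with $f(y)>N$ dominates a point $y'\in A+K_0$ with $f(y')=N$. By (b), $y'+e/N\in V_N$. Hence
$$0\le\sigma_{V_N}-\sigma_{V(d)}\le\|e\|/N\quad\text{on }Q,$$
and $\sigma_{V(d)}$ is continuous on $Q$.

Let $d\in E$. We show that $V(d)$ is $K$-compact. Take $z_n=a_n+k_n\in V(d)$ with $a_n\in A$ and $k_n\in K_0$. If $(f(k_n))$ has a bounded subsequence, then a subsequence of $(z_n)$ converges in norm to a point of $V(d)$. Otherwise we may assume that $a_n\to a$, $f(k_n)\to\infty$ and $k_n/f(k_n)\to k\in K_0$. With $N$ from (c), we have $z:=a+Nk\in V(d)$. For large $n$,
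$$z_n\ge a_n+Nk_n/f(k_n),$$
and the right side tends to $z$. Lemma 2.1 applies.

Let $d\notin E$, and choose $s$ with $(d,s)\in G$. The inequalities (4) remain valid on $\operatorname{cl}(V(d)+K)$. Taking $u=d$ and $m>f(y)$, we get $\langle y_s^*,y\rangle>c_s$ for every $y$ in this set.

On the other hand, let $k\in C$ satisfy $\langle y_s^*,k\rangle=0$. By (b), $e-Ts+e/N+Rk\in V(d)$ for large $R$. The value of $y_s^*$ at this point is $c_s+(c_s+1)/N$. Thus $y_s^*$ does not attain its infimum on $\operatorname{cl}(V(d)+K)$, and this set is not $K$-compact.

*Step 4: a map with compact values.* Put $\gamma:=1/\alpha$ and
$$\psi(y):=y+f(y)^\gamma e\quad(y\in K_0),\qquad R(x):=2(|x|+|x|^\alpha),$$
$$B(x):=\{y\in V(x)\mid f(y)\le R(x)\},\qquad F_1(x):=\overline{\operatorname{co}}\,\psi(B(x)).$$
The set $B(x)$ is compact and contains $|x|e$ by (a). So the values of $F_1$ are nonempty, compact and convex, and $F_1(0)=\{0\}$.

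If $y\in V(x)\setminus B(x)$, then
$$\psi(y)\ge R(x)^\gamma e\ge(|x|+|x|^\gamma)e=\psi(|x|e).$$
Therefore $\psi(V(x))+K=\psi(B(x))+K$, which is closed. The map $x\mapsto\psi(V(x))+K$ has a convex graph, because $V$ has a convex graph and $\psi$ is $K$-convex. Hence $F_1(x)+K=\psi(V(x))+K$, and $F_1$ is $K$-convex.

For $F_1$ we have
$$U_t(d)=\{y+t^{\gamma-1}f(y)^\gamma e\mid y\in V(d)\}+K,\qquad U(d)=\operatorname{cl}(V(d)+K).$$
Step 3 and Lemma 3.2 give $E(F_1,0)=E$ and $H(F_1,0)=X$.

It remains to check Hölder continuity. Choose $M_0$ with $\|y\|\le M_0f(y)$ on $K_0$. If $y\in B(x)$, then $y':=y+|x'-x|e\in V(x')$ by (a). If $y'\notin B(x')$, move from $y'$ towards $|x'|e$ until reaching a point $y''$ with $f(y'')=R(x')$. Then $y''\in B(x')$. Since $f(y')>2|x'|$,
$$\|y''-y'\|=\big(f(y')-R(x')\big)\frac{\|y'-|x'|e\|}{f(y')-|x'|}\le3M_0\big(|R(x)-R(x')|+|x-x'|\big).$$
Thus $B$ is locally $\alpha$-Hölder. So is $F_1$, because $\psi$ is Lipschitz on bounded sets and taking closed convex hulls does not increase the Hausdorff distance. □

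The second construction prescribes the directions in which the quotients converge at all.

**Proposition 4.2.** *Suppose that $K$ does not have (P). Let $H$ be a closed cone in $X$ and let $0<\alpha<1$. There is a $K$-convex, locally $\alpha$-Hölder map $F_2$ with nonempty compact convex values and $F_2(0)=\{0\}$ whose limit sets satisfy:*

*(i) $U(d)$ is a translate of $K$ for $d\in H$;*

*(ii) $\sigma_{U(d)}$ is discontinuous on $Q$ for $d\notin H$.*

*Proof.* There are $\theta\in(0,1)$ and $y_n^*\to y^*$ in $Q$ such that $y_n^*-\theta y^*\notin K^*$ for all $n\ge0$. Choose $w_n\in K$ with $\langle y^*,w_n\rangle=1$ and $\langle y_n^*,w_n\rangle<\theta$. For $W:=\operatorname{co}\{w_n\mid n\ge0\}$, the function $\sigma_W$ is discontinuous at $y^*$.

Put
$$q(x):=\max\{\langle v,x\rangle\mid|v|\le2,\ \langle v,d\rangle\le|d|\ \text{for all }d\in H\},\qquad\varphi(x):=q(x)-|x|.$$
The function $q$ is sublinear, $\varphi\ge0$, and $\varphi=0$ on $H$. If $u\in S\setminus H$, then $v=(1+\varepsilon)u$ is admissible for small $\varepsilon>0$, because $H$ is closed. So $\varphi$ vanishes exactly on $H$.

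Choose $\varepsilon_n\in(0,1]$ with $\sum_{n\ge1}\varepsilon_n^{1-\alpha}\|w_n-w_0\|<\infty$, and define
$$F_2(x):=\Big\{q(x)w_0+\sum_{n\ge1}\lambda_n(w_n-w_0)\ \Big|\ 0\le\lambda_n\le\varepsilon_n,\ \sum_{n\ge1}\lambda_n\le\varphi(x)\Big\}.$$
The values are nonempty, compact and convex, and $F_2(0)=\{0\}$. Parameters admissible for $x$ can be scaled down to be admissible for $x'$, with each $\lambda_n$ changing by at most
$$\min\{\varepsilon_n,|\varphi(x)-\varphi(x')|\}\le\varepsilon_n^{1-\alpha}|\varphi(x)-\varphi(x')|^\alpha.$$
Hence $F_2$ is locally $\alpha$-Hölder.

To check $K$-convexity, let $(x,y)$ be a convex combination of two points of the graph. Then
$$y=(\bar q-\Lambda)w_0+\sum_{n\ge1}\lambda_nw_n,\qquad\Lambda:=\sum_{n\ge1}\lambda_n,$$
where $0\le\lambda_n\le\varepsilon_n$, $\bar q\ge q(x)$ and $\bar q-\Lambda\ge|x|$. If $\Lambda\le\varphi(x)$, then $y$ dominates the point of $F_2(x)$ with the same parameters. Otherwise $y$ dominates the point $|x|w_0+(\varphi(x)/\Lambda)\sum\lambda_nw_n$ of $F_2(x)$.

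Finally, $F_2(td)/t$ is given by the formula for $F_2(d)$ with $\varepsilon_n/t$ in place of $\varepsilon_n$. Therefore
$$U(d)=\operatorname{cl}\big(|d|w_0+\varphi(d)W+K\big),$$
which gives (i) and (ii). □

We can now state the main result.

**Theorem 4.1.** *Let $K$ be a pointed closed convex cone in a separable Banach space $Y$, and let $E\subseteq H$ be cones in $X=\mathbb R^p$. There is a $K$-convex map $F:X\rightrightarrows Y$ with nonempty compact values such that $E(F,0)=E$ and $H(F,0)=H$ if and only if both of the following conditions hold.*

*(i) $E=X$ when $\dim K\le1$; $E$ is $F_\sigma$ when $\dim K=2$; $E$ is coanalytic when $\dim K\ge3$.*

*(ii) $H=X$ when $K$ has (P); $H$ is closed otherwise.*

*In this case, for any $\alpha\in(0,1)$, the map can be chosen convex-valued and locally $\alpha$-Hölder.*

*Proof.* Necessity follows from Lemma 3.1 and Proposition 3.1.

For sufficiency, take $F\equiv\{0\}$ if $\dim K\le1$. Otherwise take $F=F_1$ if $K$ has (P), and $F=F_1+F_2$ if it does not. In the last case, the limit set $U(d)$ of $F$ is the closure of the sum of the limit sets of $F_1$ and $F_2$. For $d\in H$ it is a translate of the limit set of $F_1$. For $d\notin H$, the function $\sigma_{U(d)}$ is the sum of a continuous and a discontinuous function. Lemma 3.2 completes the proof. □

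With Lemma 2.2 we obtain the following consequences for $K$-convex maps with nonempty compact values.

**Corollary 4.1.** *(i) If $\dim K\ge2$, there is a continuous map with $F(0)=\{0\}$ for which $DF(0,d)$ exists for no $d\ne0$. For each $d_0\ne0$ there is also one for which $DF(0,d)$ fails to exist exactly at the positive multiples of $d_0$.*

*(ii) If $\dim K\ge3$ and $p\ge2$, there is a continuous map for which $E(F,0)$ is not Borel. This applies to $K=\mathbb R^3_+$ and $X=\mathbb R^2$.*

*(iii) Let $K-K$ be closed. The quotients of every map converge in every direction at every singleton value if and only if $K$ is finitely generated.*

**Remark 4.1.** In finite dimensions the range of exponents is optimal. Let $\dim Y<\infty$, and suppose that $F(0)=\{0\}$ and $F(x)\subseteq L|x|\mathbb B$ near $0$. The sets $F(td)/t$ are then uniformly bounded for small $t$. So $U(d)$ is the sum of a compact set and $K$, and $E(F,0)=X$.

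## 5 The slope inequality without the existence assumption

In this section $Y$ is **finite-dimensional** and nonzero, and $\operatorname{int}K\ne\emptyset$. Fix $x\in X$ and put $g(u):=h(F(u),F(x))$. Since $\Delta_{-K}$ is convex and $K$-monotone, $g$ is a finite convex function, and $g(x)=0$.

Ha [8, Prop. 4.6(ii)] bounds the steepest descent of $DF(x,\cdot)$ from below by $\xi\operatorname{dist}(0,\partial g(x))$, where
$$\xi:=\sup\{\operatorname{dist}(k,Y\setminus K)\mid k\in\operatorname{int}K,\ \operatorname{dist}(k,-K)=1\}.$$
She assumes that $F$ has full domain, a convex graph and a derivative at $x$. By Lemma 3.1 and the inclusion $F(x+d)+F(x-d)\subseteq2F(x)$, such a map is single-valued and affine.

To cover arbitrary compact values we use the *residual derivative* (cf. [2, 9, 15])
$$D^rF(x,d):=\operatorname{cl}\{v\in Y\mid F(x+td)\preceq_lF(x)+tv\text{ for some }t>0\}.$$
It is never empty. At a singleton value it equals $U(d)$, so it equals $DF(x,d)+K$ whenever Ha's derivative exists. The two quantities to be compared are
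$$\nu:=\operatorname{dist}(0,\partial g(x)),\qquad\mu:=\sup_{\substack{d\ne0\\F(x+d)\preceq_lF(x)}}\ \sup_{v\in D^rF(x,d)}\frac{-\Delta_{-K}(v)}{|d|}.$$

**Definition 5.1.** Put $\rho(z):=-\Delta_{-K}(-z)$ and
$$K_1:=\{z\mid\rho(z)\ge1\}=\{z\mid z+\mathbb B\subseteq K\},\qquad\kappa(K):=\sup\{\rho(z)\mid K_1\subseteq z+K\}.$$

**Theorem 5.1.** *Let $\dim Y<\infty$ and $\operatorname{int}K\neq\emptyset$. Let $F$ be $K$-convex with nonempty compact values, and suppose that $\nu>0$.*

*(i) We have $\kappa(K)\nu\le\mu\le\nu$ and $\xi\le\kappa(K)\le1$. If $F(x)$ is a singleton, then $\mu=\nu$.*

*(ii) For every such cone $K$, the constant $\kappa(K)$ cannot be replaced by a larger one valid for all such maps.*

*Proof.* (i) Since $g$ is convex and $\nu>0$, we have $\nu=\sup_{d\ne0}(-g(x+d))/|d|$. If $F(x+td)\preceq_lF(x)+tv$, then $g(x+td)\le t\Delta_{-K}(v)$. This gives $\mu\le\nu$.

Now let $r:=-g(x+d)>0$. Compactness of $F(x+d)$ gives $F(x)\subseteq F(x+d)+rK_1$. In particular, $F(x+d)\preceq_lF(x)$. If $K_1\subseteq z+K$, then $-rz\in D^rF(x,d)$, so $\mu\ge r\rho(z)/|d|$. Taking suprema gives $\mu\ge\kappa(K)\nu$.

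If $F(x)=\{b\}$, choose $a\in F(x+d)$ with $b-a\in rK_1$. Then $a-b\in D^rF(x,d)$, so $\mu\ge r/|d|$. Hence $\mu=\nu$.

The inequality $\kappa(K)\le1$ follows from the monotonicity of $\rho$. If $\operatorname{dist}(k,-K)=1$, then $k\le b$ for some $b\in\mathbb B$, whence $K_1\subseteq b+K\subseteq k+K$. This proves $\xi\le\kappa(K)$.

(ii) For large $n$ put $C_n:=K_1\cap n\mathbb B$ and
$$F(u):=\max\{1-u_1,0\}\,C_n,\qquad x=0.$$
This map is $K$-convex, because $C_n$ is a convex subset of $K$. At $u=(1,0,\dots,0)$ we have $g(u)\le-1$, so $\nu\ge1$.

If $F(td)\preceq_lF(0)+tv$, then for every $y^*\in K^*$
$$\sigma_{C_n}(y^*)+t\langle y^*,v\rangle\ge(1-td_1)\sigma_{C_n}(y^*).$$
Hence $\langle y^*,-v\rangle\le|d|\sigma_{C_n}(y^*)$, so $-v/|d|$ is a lower bound of $C_n$ when $d\neq0$.

Let $Z_n:=\{z\in K\mid C_n\subseteq z+K\}$. Since $0\in Z_n$ and $\rho<0$ outside $K$, we obtain $\mu\le\max_{Z_n}\rho$. The sets $Z_n$ are compact, because order intervals are compact, and they decrease to $\{z\in K\mid K_1\subseteq z+K\}$. Therefore $\max_{Z_n}\rho\to\kappa(K)$. □

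**Remark 5.1.** No other derivative consisting of first-order upper estimates can have a better constant. Indeed, suppose that
$$\limsup_{t\downarrow0}h(F(x+td),F(x)+tv)/t\le0.$$
Then $v+\varepsilon k\in D^rF(x,d)$ for all $\varepsilon>0$ and $k\in K_1$, so $v\in D^rF(x,d)$.

**Example 5.1.** Let $Y$ be Euclidean.

(i) For $K=\mathbb R^n_+$ we have $K_1=(1,\dots,1)+K$. Thus $\kappa(K)=1$, whereas $\xi=1/\sqrt n$.

(ii) Let $0<c\le c'<1$, and let $K\subset\mathbb R^3$ be defined by $\langle n_i,y\rangle\ge0$ for $i=1,\dots,4$, where
$$n_{1,2}=(\pm\sqrt{1-c^2},0,c),\qquad n_{3,4}=(0,\pm\sqrt{1-c'^2},c').$$
On $K$ we have $\rho(z)=\min_i\langle n_i,z\rangle\le cz_3$. Since $(0,0,1)\in K^*$, we also have $z_3\le\operatorname{dist}(z,-K)$. Both inequalities are equalities at $(0,0,1)$, so $\xi=c$.

The functionals $n_3$ and $n_4$ have infimum $1$ on $K_1$. Hence every lower bound $z$ of $K_1$ satisfies $z_3\le1/c'$. The point $(0,0,1/c')$ is such a lower bound, and therefore $\kappa(K)=c/c'$.

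Letting $c'\uparrow1$ shows that, for the residual derivative, Ha's constant is the best one depending only on $\xi$, for every value $\xi\in(0,1)$.

## References

[1] Brøndsted, A., Rockafellar, R. T.: On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* 16, 605-611 (1965).

[2] Crespi, G. P., Schrage, C.: Set optimization meets variational inequalities. *Set Optimization and Applications - The State of the Art*, 213-247, Springer, Heidelberg, 2015.

[3] De Bernardi, C. A., Veselý, L.: On support points and support functionals of convex sets. *Israel J. Math.* 171, 15-27 (2009).

[4] Dempe, S., Pilecka, M.: Optimality conditions for set-valued optimization problems using a modified Demyanov difference. *J. Optim. Theory Appl.* 171, 402-421 (2016).

[5] Dörfler, D., Löhne, A.: Convex sets approximable as the sum of a compact set and a cone. arXiv:2401.09026 (2024).

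[6] Durea, M., Florea, E.-A.: Cone-compactness of a set and applications to set-equilibrium problems. *J. Optim. Theory Appl.* 200, 1286-1308 (2024).

[7] Gale, D., Klee, V., Rockafellar, R. T.: Convex functions on convex polytopes. *Proc. Amer. Math. Soc.* 19, 867-873 (1968).

[8] Ha, T. X. D.: A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization. *Optimization* 67, 1031-1050 (2018). Numbering follows the preprint of April 24, 2017.

[9] Hamel, A., Schrage, C.: Directional derivatives, subdifferentials and optimality conditions for set-valued convex functions. *Pac. J. Optim.* 10, 667-689 (2014).

[10] Jahn, J.: Directional derivatives in set optimization with the set less order relation. *Taiwanese J. Math.* 19, 737-757 (2015).

[11] Jonard-Pérez, N., Sánchez-Pérez, E. A.: Compact convex sets in 2-dimensional asymmetric normed lattices. arXiv:1403.6986 (2014).

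[12] Kechris, A. S.: *Classical Descriptive Set Theory.* Springer, New York, 1995.

[13] Kuroiwa, D.: On derivatives and convexity of set-valued maps and optimality conditions in set optimization. *J. Nonlinear Convex Anal.* 10, 41-50 (2009).

[14] Luc, D. T.: *Theory of Vector Optimization.* Springer, Berlin, 1989.

[15] Pilecka, M.: *Optimality Conditions in Set-valued Programming Using the Set Criterion.* Preprint 2014-02, Technical University of Freiberg, 2014.
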